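# Memoryless Zero-Gradient-Sum Algorithms Can Meet a Cost-Independent Deadline Exactly on Graphs of Diameter at Most Two

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu and Li proved that a Zero-Gradient-Sum (ZGS) algorithm converges in fixed time for quadratic costs, but obtained only finite-time convergence for general smooth strongly convex costs. This article asks whether that loss can be avoided. We consider all ZGS algorithms that start at the local minimizers, keep no auxiliary states and have locally bounded couplings. On every undirected graph of diameter at most two, one continuous time-invariant algorithm settles by a deadline that depends only on three design parameters. On every other connected graph, each algorithm of the class fails to be globally fixed-time for some costs. For the algorithm of Wu and Li with the optimum held fixed, we find the critical exponent for fixed-time convergence, leaving the borderline case open. In dimension $n$, it is determined by at most $n+1$ agents. For strongly convex polynomial costs, their algorithm is fixed-time if and only if the subspaces on which the local costs are non-quadratic are linearly independent.

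**Keywords:** Distributed optimization, zero-gradient-sum algorithm, fixed-time stability, graph diameter, Helly's theorem.

## 1. INTRODUCTION

Networked agents often have to minimize a sum of private costs before a deadline. A finite settling time is then of limited use if it depends on data that no single agent can see. One wants a bound that is known in advance.

The Zero-Gradient-Sum (ZGS) algorithms of Lu and Tang (2012) are a common basis for such designs. Each agent starts at its own minimizer, and the network seeks agreement while the local gradients keep summing to zero. Wu and Li (2020) combined this scheme with the fixed-time consensus protocol of Parsegov et al. (2013). Their settling-time estimate contains a Hessian bound over a set that depends on the initial state. They therefore claim fixed-time convergence only for quadratic costs (see their Remark 2).

Other designs secure a deadline by further means. Zhang et al. (2024) assume globally Lipschitz gradients and tune a gain from the largest Lipschitz constant and the algebraic connectivity. Zhou et al. (2025) assume bounded Hessians and use gains that become unbounded at the deadline. Garg et al. (2020) add estimators whose gain must dominate an assumed bound on the derivatives of the estimated signals. Limitations of memoryless algorithms are known for other questions, such as the convergence time of discrete averaging (Olshevsky and Tsitsiklis (2010)). To our knowledge, it has not been decided whether the original ZGS framework allows fixed-time convergence without a curvature bound.

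This paper shows that the answer depends on the diameter of the graph. The costs are smooth and strongly convex throughout, and the algorithms are memoryless, locally bounded and started at the local minimizers. There are three contributions.

1. For diameter at most two, we give a time-invariant algorithm whose deadline is independent of the costs, the dimension and the number of agents. It needs no curvature bound, spectral information or singular gain.
2. For larger diameter, we prove that no algorithm of the class is globally fixed-time for all costs, even if the time bound may depend on the costs.
3. For the algorithm of Wu and Li, we give a threshold for general costs at a fixed optimum, and a necessary and sufficient condition for polynomial costs.

Section 2 collects the tools. Section 3 states and proves the results, Section 4 gives examples, and Section 5 concludes.

## 2. PRELIMINARIES

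### 2.1 Notations and Convex Analysis

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the 1-norm, $e_1,\dots,e_n$ for the standard basis of $\mathbf R^n$, and $\mathbf 1_n$ for the vector of ones. The map $\mathrm{sig}^r$ applies $s\mapsto |s|^r\mathrm{sign}(s)$ to each component. Positive constants $c,C$ may change from line to line.

For a differentiable convex function $g$ and $s\ge0$, put
$$D_g(z,y)=g(z)-g(y)-\nabla g(y)^T(z-y),$$
$$E_g(y,s)=\max_{1\le k\le n}\,[\,g(y+se_k)-2g(y)+g(y-se_k)\,].$$

**Lemma 1.** If $\|z-y\|_1\le s$, then $D_g(z,y)\le E_g(y,s)$. If $g$ is $\theta$-strongly convex, then $E_g(y,s)\ge\theta s^2$.

*Proof.* The bracket equals $D_g(y+se_k,y)+D_g(y-se_k,y)$, which gives the second claim. The function $D_g(\cdot,y)$ is nonnegative and convex. Its maximum over the 1-norm ball is attained at a vertex $y\pm se_k$, which gives the first. ∎

For a polynomial $g$, let $S(g)$ be the span of the columns of all matrices $\nabla^2g(y)-\nabla^2g(y')$. We call it the *non-quadratic subspace* of $g$. Thus $d\perp S(g)$ exactly when $\nabla^2g(y)d$ does not depend on $y$.

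**Lemma 2.** Let $g$ be a strongly convex polynomial and $P$ the orthogonal projection onto $S(g)$. There is $c>0$ such that $D_g(0,y)\ge c\|Py\|^4$ whenever $\|Py\|\ge1$.

*Proof.* Write $g=\sum_k g_k$, with $g_k$ homogeneous of degree $k$. If $d\perp S(g)$, then $d^T\nabla g$ is affine, so $d^T\nabla g_k=0$ for $k\ge3$. Hence $g_k(y)=g_k(Py)$ for $k\ge3$.

Next suppose that $g_k(d)=0$ for all $k\ge4$. The convex polynomial $t\mapsto g(td)$ then has degree at most two. Since $g$ is bounded below and $g(y+td)\le\frac12g(2y)+\frac12g(2td)$, we have
$$g(y+td)=g(y)+t\,\ell(y)+t^2\rho(y),\qquad 0\le\rho(y)\le2\rho(0),$$
where $\ell=d^T\nabla g$. The bounded polynomial $\rho$ is constant. Convexity in $y$ gives $\nabla^2g(y)+t\nabla^2\ell(y)\ge0$ for every real $t$, so $\nabla^2\ell=0$. Therefore $d\perp S(g)$.

It follows that the $g_k$ with $k\ge4$ have no common zero on the unit sphere of $S(g)$. By compactness and homogeneity, $\max_{k\ge4}|g_k(y)|\ge c\|Py\|^4$ when $\|Py\|\ge1$.

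Finally, the polynomial
$$t\mapsto D_g(0,ty)=\sum_{k\ge2}(k-1)g_k(y)t^k$$
vanishes at $0$ and has derivative $t\,y^T\nabla^2g(ty)y$. Its supremum norm on $[0,1]$ is thus $D_g(0,y)$. Equivalence of norms on polynomials of bounded degree gives $|g_k(y)|\le CD_g(0,y)$ for $k\ge2$. ∎

**Lemma 3.** (Helly (1923)). If every subfamily of at most $n+1$ members of a finite family of convex sets in $\mathbf R^n$ has a common point, then the whole family has one.

### 2.2 Graph Theory and Stability Theory

The graph $\mathcal G$ is undirected and connected, with node set $\mathcal V=\{1,\dots,N\}$, $N\ge2$. Its weights $a_{ij}=a_{ji}$ are positive on edges. Node $i$ has neighbor set $\mathcal N_i$, and $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. Distances are counted in hops, and $\Delta$ is the diameter.

**Lemma 4.** (Parsegov et al. (2013), with the comparison principle). Let $v\ge0$ satisfy $\dot v\le-\alpha v^{1-\nu}-\alpha'v^{1+\nu}$, where $\alpha,\alpha'>0$ and $0<\nu<1$. Then $v(t)=0$ for $t\ge\pi/(2\nu\sqrt{\alpha\alpha'})$.

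## 3. MAIN RESULTS

Agent $i$ holds a cost $f_i:\mathbf R^n\to\mathbf R$ and a state $x_i\in\mathbf R^n$. The agents seek the minimizer $x^*$ of $\sum_if_i$. All costs below satisfy the assumption used by Lu and Tang (2012) and Wu and Li (2020).

**Assumption 1.** Each $f_i$ is of class $C^2$, its Hessian is locally Lipschitz, and $\nabla^2f_i\ge\theta_iI_n$ for some $\theta_i>0$.

**Definition 1.** A *ZGS algorithm* on $\mathcal G$ assigns to each family of costs the system
$$\dot x_i=(\nabla^2f_i(x_i))^{-1}\phi_i,\qquad x_i(0)=\arg\min f_i. \tag{1}$$
The coupling $\phi_i$ is a function of $t$ and of the pairs $(x_j,f_j)$ with $j\in\bar{\mathcal N}_i$. For given costs, it is bounded on bounded sets of $(t,x)$. For all costs and all $(t,x)$,
$$\sum_i\phi_i=0,\qquad\sum_ix_i^T\phi_i\le0. \tag{2}$$

This is the class of Lu and Tang with their standard initialization, enlarged to allow non-Lipschitz and time-varying couplings and a non-strict inequality in (2). An algorithm may be tailored to $\mathcal G$, and neighbors may know each other's entire cost functions.

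We require (1) to have a locally absolutely continuous solution on $[0,\infty)$. The *settling time* $T\in[0,\infty]$ of a solution is the first time from which all states equal $x^*$. Our upper and lower bounds hold for every solution, so uniqueness is not needed.

Write $D_i=D_{f_i}$ and $E_i=E_{f_i}$, and define
$$\mathcal M=\Big\{x:\sum_i\nabla f_i(x_i)=0\Big\},\qquad V(x)=\min_{z\in\mathbf R^n}\sum_iD_i(z,x_i). \tag{3}$$
Solutions stay in $\mathcal M$ by (2). There the minimum in (3) is attained at $z=x^*$, so $V$ is the Lyapunov function of Lu and Tang, and
$$\dot V=\sum_ix_i^T\phi_i\le0,\qquad V\ge\sum_i\frac{\theta_i}2\|x_i-x^*\|^2. \tag{4}$$
In particular, solutions are bounded, and they exist for all time when the couplings are continuous.

The costs determine the initial state, so we must say how that state is varied. Replace $f_i(y)$ by $f_i(y)-\beta_i^Ty$. This changes neither the Hessians nor $D_i$, $E_i$ and $V$. As $\beta$ varies, $x(0)$ ranges over all of $\mathbf R^{nN}$. Under the restriction $\sum_i\beta_i=0$, the global objective is unchanged and $x(0)$ ranges over $\mathcal M$.

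**Definition 2.** An algorithm is *globally fixed-time* for given costs if its settling times are bounded over all $\beta$. It is *fixed-time on $\mathcal M$* if they are bounded over all $\beta$ with $\sum_i\beta_i=0$.

The first property is the one that Wu and Li establish for quadratic costs.

We now present the new algorithm. Fix $\alpha_1,\alpha_2>0$ and $\mu\in(0,1)$, and let $\nu=\mu/2$. Let $\hat N_i=1+\sum_{j\in\mathcal N_i}|\mathcal N_j|$, which bounds the number of nodes within two hops of $i$. For $j\in\mathcal N_i$, set
$$\varepsilon_{ij}=E_i\big(x_i,\,2\|x_i-x_j\|_1\big),\qquad \psi_{ij}=\alpha_1\varepsilon_{ij}^{1-\nu}+\alpha_2\hat N_i^{\nu}\varepsilon_{ij}^{1+\nu}, \tag{5a}$$
and let
$$\phi_i=-\sum_{j\in\mathcal N_i}(\psi_{ij}+\psi_{ji})\frac{x_i-x_j}{\|x_i-x_j\|^2}. \tag{5b}$$
A summand is zero when $x_i=x_j$. On bounded sets it is $O(\|x_i-x_j\|^{1-\mu})$, so the coupling is continuous. Pairing the two ends of each edge gives
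$$\sum_i\phi_i=0,\qquad\sum_ix_i^T\phi_i=-\sum_i\sum_{j\in\mathcal N_i}\psi_{ij}. \tag{6}$$
Thus (5) is a ZGS algorithm.

**Theorem 1.** Let Assumption 1 hold, and put $T_0=\pi/(\mu\sqrt{\alpha_1\alpha_2})$.

(i) If $\Delta\le2$, algorithm (5) has settling time $T\le T_0$.

(ii) On any connected graph, let $\mathcal U$ be a nonempty set of agents at pairwise distance at most two. Suppose that $\nabla^2f_i\le\Theta I_n$ on $\mathbf R^n$ for every $i\notin\mathcal U$. Then
$$T\le KN^{\nu/2}T_0,\qquad K=1+\frac{(N-|\mathcal U|)\Delta^2\Theta}{8\min_i\theta_i}.$$

**Proof 1.** In case (i), take $\mathcal U=\mathcal V$ and $K=1$. At a given state, define
$$s_i=\max_{j\in\mathcal N_i}\|x_i-x_j\|_1,\qquad\varepsilon_i=E_i(x_i,2s_i).$$
Choose $a\in\mathcal U$ with the smallest $s_a$. For each $b\in\mathcal U$, the sets $\bar{\mathcal N}_a$ and $\bar{\mathcal N}_b$ share a node. Hence
$$\|x_a-x_b\|_1\le s_a+s_b\le2s_b,$$
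and Lemma 1 gives $D_b(x_a,x_b)\le\varepsilon_b$.

For $b\notin\mathcal U$, use a shortest path and the bound $\varepsilon_i\ge4\theta_is_i^2$ from Lemma 1 to obtain
$$D_b(x_a,x_b)\le\frac\Theta2\Delta^2\max_is_i^2\le\frac{\Delta^2\Theta}{8\min_i\theta_i}\sum_i\varepsilon_i.$$
Taking $z=x_a$ in (3) now yields
$$V\le K\sum_i\varepsilon_i. \tag{7}$$

Each $\varepsilon_i$ equals $\varepsilon_{ij}$ for some neighbor $j$. Moreover,
$$\sum_i\varepsilon_i^{1-\nu}\ge\Big(\sum_i\varepsilon_i\Big)^{1-\nu},\qquad\sum_i\varepsilon_i^{1+\nu}\ge N^{-\nu}\Big(\sum_i\varepsilon_i\Big)^{1+\nu}.$$
Together with (4), (6) and (7), these give
$$\dot V\le-\alpha_1\Big(\frac VK\Big)^{1-\nu}-\alpha_2\Big(\frac{\min_i\hat N_i}{N}\Big)^{\nu}\Big(\frac VK\Big)^{1+\nu}.$$
We have $\hat N_i\ge N$ in case (i), and $\hat N_i\ge1$ always. Lemma 4 proves both bounds. ∎

**Remark 1.** Cost-dependent couplings already appear in Example 2 of Lu and Tang (2012). The new ingredient is inequality (7), which has no curvature constant when $\Delta\le2$. To implement (5), agent $i$ needs the degrees of its neighbors. For each neighbor it evaluates $f_i$ at $2n+1$ points and sends one scalar in addition to $x_i$. Since $V$ does not involve the graph, part (i) also holds under piecewise constant switching among graphs of diameter at most two, with $\hat N_i$ computed on the current graph.

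The distance condition in Theorem 1 cannot be relaxed. Call an algorithm *sign-preserving* if $\phi_i=\sum_{j\in\mathcal N_i}\phi_{ij}$, where each component of $\phi_{ij}$ is a nonnegative multiple of the same component of $x_j-x_i$.

**Theorem 2.** Let agents $a$ and $b$ be at distance at least three. For every $n\ge1$ and every algorithm satisfying Definition 1, the following hold.

(i) For each $\Theta\ge1$, there are quadratic costs with $I_n\le\nabla^2f_i\le\Theta I_n$ and $V(x(0))\le1$, such that $T\to\infty$ as $\Theta\to\infty$. If the algorithm is time-invariant, then $T\ge c\sqrt\Theta$ with $c>0$ independent of $\Theta$.

(ii) There are costs satisfying Assumption 1, with $f_i(y)=\frac12\|y\|^2$ for $i\ne a,b$, for which the algorithm is not globally fixed-time.

(iii) If the algorithm is sign-preserving, the costs in (ii) can be chosen so that it is not fixed-time on $\mathcal M$ either.

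**Proof 2.** Fix $z\in\mathbf R^n$ and give every agent other than $a,b$ the cost $g_z(y)=\frac12\|y\|^2-z^Ty$. By (1) and (2), the partial gradient sum $G=\sum_{i\in\bar{\mathcal N}_a}\nabla f_i(x_i)$ starts at zero and has derivative
$$J=\sum_{i\in\bar{\mathcal N}_a}\phi_i=-\sum_{i\notin\bar{\mathcal N}_a}\phi_i. \tag{8}$$
The first sum does not involve $(x_b,f_b)$, because $\bar{\mathcal N}_a\cap\bar{\mathcal N}_b=\emptyset$. The second does not involve $(x_a,f_a)$. The identity holds for all costs and states, so $J$ is unchanged when these two pairs are replaced, one after the other, by $(z,g_z)$. Consequently,
$$B(z,\tau)=\sup\big\{\|J\|:\ 0\le t\le\tau,\ \|x_i-z\|\le\sqrt2\ \text{ for } i\ne a,b\big\}$$
is finite and does not depend on $f_a$ or $f_b$.

Now let $Y\ge1$, and suppose that
$$\nabla f_a(z)=-\nabla f_b(z)=Ye_1,\qquad\nabla^2f_a,\ \nabla^2f_b\ge Y^2I_n\ \text{ on }\{y:\|y-z\|\le1\}. \tag{9}$$
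Then $x^*=z$. For $\|h\|\le1$,
$$f_a(z+h)-f_a(z)\ge-Y\|h\|+\tfrac12Y^2\|h\|^2\ge-\tfrac12.$$
For $\|h\|=1$ we have $h^T\nabla f_a(z+h)\ge Y^2-Y\ge0$, so $f_a$ does not decrease farther out along any ray from $z$. Thus $f_a(z)-\min f_a\le\frac12$, and likewise for $f_b$. Hence
$$V(x(0))=\sum_i\big(f_i(z)-\min f_i\big)\le1.$$
By (4), $\|x_i(t)-z\|\le\sqrt2$ for all $t$ and all $i\ne a,b$. At the optimum, $G=Ye_1$. Integrating (8), we conclude that
$$T\le\tau\quad\Longrightarrow\quad Y\le\tau B(z,\tau). \tag{10}$$

For (i), take $z=0$ and $Y=\sqrt\Theta$, and let $f_a,f_b$ be $\frac\Theta2\|y\|^2\pm\sqrt\Theta\,e_1^Ty$. Both claims follow from (10), since $B$ does not depend on $\tau$ in the time-invariant case.

For (ii), put $z_m=m\mathbf 1_n$ and $Y_m=1+mB(z_m,m)$ for $m=1,2,\dots$. Choose a smooth $\gamma:\mathbf R\to\mathbf R$ with $\gamma''\ge1$ everywhere and $\gamma''\ge Y_m^2$ on $[m-1,m+1]$ for every $m$. Let
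$$f_a(y)=f_b(y)=\sum_{k=1}^n\gamma(e_k^Ty). \tag{11}$$
Take $\beta_i=z_m$ for $i\ne a,b$, together with $\beta_a=\nabla f_a(z_m)-Y_me_1$ and $\beta_b=\nabla f_b(z_m)+Y_me_1$. The modified costs satisfy (9) with $z=z_m$ and $Y=Y_m$. By (10), $T>m$.

For (iii), take $z=0$. Let $B_m$ be the supremum of $\|J\|$ over $t\le m$ and states in the cube $[-m,m]^n$. Use (11) with an even smooth $\gamma$ satisfying $\gamma''\ge1$ and $\gamma'(m)>mB_m$ for every $m$. Set $\beta_a=-\beta_b=\gamma'(m)e_1$ and all other $\beta_i=0$. Then $x^*=0$, agents $a,b$ start at $\pm me_1$, and the others start at zero.

All Hessians are diagonal. By sign preservation, the largest value of each coordinate among the agents cannot increase, and the smallest cannot decrease. The states therefore stay in the cube. Since $G$ must reach $-\gamma'(m)e_1$, we again have $T>m$. ∎

**Corollary 1.** For any connected graph and any $n\ge1$, the following are equivalent for algorithms satisfying Definition 1.

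(a) The diameter is at most two.

(b) Some algorithm is globally fixed-time for each family of costs satisfying Assumption 1.

(c) For every $T_0>0$, some continuous time-invariant algorithm settles by time $T_0$ for all such costs.

*Proof.* Theorem 1(i) gives (a)⇒(c), and (c)⇒(b) is immediate. Theorem 2(ii) gives (b)⇒(a). ∎

If each agent may use states and costs within $r$ hops, the corollary applies to the $r$-th power of $\mathcal G$. The least information radius that permits a cost-independent deadline is therefore $\lceil\Delta/2\rceil$.

**Remark 2.** Placing difficult costs at two distant nodes is a familiar device for lower bounds (Scaman et al. (2017)). There the obstacle is communication delay. Here communication is instantaneous, and the obstacle is the bounded flow (8). Theorem 2 does not cover general algorithms with auxiliary states or singular gains. It does cover algorithm (3) of Zhang et al. (2024) with any fixed gain, whose sliding variables stay at zero when it starts at the local minimizers.

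We turn to the algorithm of Wu and Li, writing $\mu$ for their ratio $q/p$:
$$\phi_i=-\sum_{j\in\mathcal N_i}a_{ij}\big[\alpha_1\mathrm{sig}^{1-\mu}(x_i-x_j)+\alpha_2\mathrm{sig}^{1+\mu}(x_i-x_j)\big]. \tag{12}$$
Let $\delta(x)=\max_{i,j}\|x_i-x_j\|$ and $h_\lambda(s)=\max\{s^{2-\lambda},s^{2+\lambda}\}$.

**Lemma 5.** Let Assumption 1 hold and consider algorithm (12).

(i) If $\delta(x(0))>0$, then $T\ge cV(x(0))/h_\mu(\delta(x(0)))$, with $c>0$ independent of the costs.

(ii) Let $0\le\lambda<\mu$. If $V\le Ch_\lambda(\delta)$ on $\mathcal M$, the algorithm is fixed-time on $\mathcal M$. If this bound holds on $\mathbf R^{nN}$, it is globally fixed-time.

*Proof.* We have $\phi=-\nabla\Phi$, where
$$\Phi(x)=\sum_{\text{edges }\{i,j\}}a_{ij}\sum_{k=1}^n\Big[\frac{\alpha_1}{2-\mu}|e_k^T(x_i-x_j)|^{2-\mu}+\frac{\alpha_2}{2+\mu}|e_k^T(x_i-x_j)|^{2+\mu}\Big].$$
Connectivity gives $ch_\mu(\delta)\le\Phi\le Ch_\mu(\delta)$. Euler's identity and (4) give $\Phi\le-\dot V\le3\Phi$. Also,
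$$\dot\Phi=-\sum_i\phi_i^T(\nabla^2f_i(x_i))^{-1}\phi_i\le0.$$
Hence $V(x(0))\le3T\Phi(x(0))$, which proves (i).

Under the hypothesis of (ii), $v=V/C$ satisfies $\dot v\le-c\,h_\mu(h_\lambda^{-1}(v))$. The composite function equals $v^{(2-\mu)/(2-\lambda)}$ for $v\le1$ and $v^{(2+\mu)/(2+\lambda)}$ for $v\ge1$. Its reciprocal is integrable on $(0,\infty)$, so the settling times are bounded. ∎

**Remark 3.** The exponent $1/2$ in Theorem 2(i) cannot be increased. If all Hessians are at most $\Theta I_n$, then $V\le N\Theta\delta^2/2$, so (12) gives $\dot V\le-c(V/\Theta)^{1-\mu/2}$. From $V(x(0))\le1$ it settles in time $O(\Theta^{1-\mu/2})$, and $\mu$ may be arbitrarily close to one.

For a nonempty set $A$ of agents, define
$$W_A(x)=\min_{z\in\mathbf R^n}\sum_{i\in A}f_i(x_i+z),\qquad\kappa_A=\inf\{r\ge2:W_A(x)=O(\|x\|^r)\text{ as }\|x\|\to\infty\},$$
with $\inf\emptyset=\infty$. These exponents do not involve the graph.

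**Theorem 3.** Let Assumption 1 hold, and put $\kappa=\max_{|A|\le n+1}\kappa_A$. On every connected graph, algorithm (12) is fixed-time on $\mathcal M$ if $\kappa<2+\mu$. It is not fixed-time on $\mathcal M$ if $\kappa>2+\mu$.

**Proof 3.** Add constants to make every $f_i$ nonnegative, and write $W=W_{\mathcal V}$. Given $x$, let $w=\max_{|A|\le n+1}W_A(x)$. Any $n+1$ or fewer of the convex sets $\{z:f_i(x_i+z)\le w\}$ have a common point. Lemma 3 gives $w\le W(x)\le Nw$, and so $\kappa=\kappa_{\mathcal V}$.

By the implicit function theorem, the minimizer $z(x)$ in the definition of $W$ is of class $C^1$. The point $\hat x=(x_i+z(x))_i$ lies in $\mathcal M$, and $\delta(\hat x)=\delta(x)$. Moreover, $\nabla W(x)=(\nabla f_i(\hat x_i))_i$, so the convex function $W$ is of class $C^2$. Expanding (3) gives
$$V(\hat x)=W(0)-W(x)+x^T\nabla W(x)\le W(0)-2W(x)+W(2x). \tag{13}$$

Suppose that $\kappa<2+\lambda<2+\mu$. The right side of (13) is $O(\|x\|^2)$ on bounded sets and $O(\|x\|^{2+\lambda})$ at infinity. Every point of $\mathcal M$ equals $\hat x$ for some $x$ with $x_1=0$, and then $\|x\|\le\sqrt N\delta(x)$. Thus $V\le Ch_\lambda(\delta)$ on $\mathcal M$, and Lemma 5(ii) applies.

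Conversely, suppose that the algorithm is fixed-time on $\mathcal M$. Lemma 5(i) gives $V(\hat x)\le C\|x\|^{2+\mu}$ for $\|x\|\ge1$. For a unit vector $u$ and $s\ge1$, the equality in (13) yields
$$\frac d{ds}\,\frac{W(su)-W(0)}s=\frac{V(\widehat{su})}{s^2}\le Cs^\mu.$$
Integration gives $W(su)=O(s^{2+\mu})$ uniformly in $u$. Hence $\kappa\le2+\mu$. ∎

**Remark 4.** Suppose that each $f_i(y)$ lies between positive multiples of $\|y\|^{m_i}$ for large $\|y\|$. Then $\kappa$ is the *second largest* $m_i$, counted with multiplicity. Indeed, let $a,b$ carry the largest and second largest exponents. Choosing $z=-x_a$ gives the upper bound. For the lower bound, one of $x_a+z$ and $x_b+z$ has norm at least $\|x_a-x_b\|/2$.

For polynomials there is no borderline case, and the two notions in Definition 2 coincide.

**Theorem 4.** Let the $f_i$ be strongly convex polynomials. For every connected graph, all $\alpha_1,\alpha_2>0$ and every $\mu\in(0,1)$, the following are equivalent.

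(a) Algorithm (12) is globally fixed-time.

(b) Algorithm (12) is fixed-time on $\mathcal M$.

(c) The sum $S(f_1)+\dots+S(f_N)$ is direct.

If (c) fails, there is $c>0$ such that, for every large $s$, some initial state in $\mathcal M$ with $\delta=s$ has $T\ge cs^{2-\mu}$.

**Proof 4.** Let $P_i$ be the orthogonal projection onto $S(f_i)$, and assume (c). The map $u\mapsto(P_iu)_i$ from $\mathbf R^n$ to $\prod_iS(f_i)$ is onto, because its adjoint $(w_i)_i\mapsto\sum_iw_i$ is injective. For any $x$, we can therefore choose $u$ with $P_iu=P_i(x_i-x_1)$ for all $i$ and $\|u\|\le C\delta(x)$.

Put $z=x_1+u$. Then $z-x_i\perp S(f_i)$, so
$$D_i(z,x_i)=\tfrac12(z-x_i)^T\nabla^2f_i(0)(z-x_i).$$
Hence $V\le C\delta^2$ on $\mathbf R^{nN}$, and Lemma 5(ii) gives (a). Clearly (a) implies (b).

Suppose that (c) fails. Choose $w_i\in S(f_i)$, not all zero, with $\sum_iw_i=0$. They are not all equal, so we may scale them to have $\delta(w)=1$. Translate the variable so that $x^*=0$, which leaves the subspaces unchanged. For $x=sw$, the point $\hat x\in\mathcal M$ from Proof 3 satisfies
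$$\delta(\hat x)=s,\qquad\sum_iw_i^TP_i\hat x_i=\sum_iw_i^T\hat x_i=s\|w\|^2.$$
Thus $\|P_i\hat x_i\|\ge cs$ for some $i$. For large $s$, Lemma 2 gives $V(\hat x)\ge D_i(0,\hat x_i)\ge cs^4$. Lemma 5(i) then gives $T\ge cs^{2-\mu}$, so (b) fails. ∎

## 4. EXAMPLES

*The example of Wu and Li.* Their simulation has six scalar costs of degrees $2,2,4,4,6,6$, and $\mu=2/3$. By Theorem 4, algorithm (12) is not fixed-time for these costs on any connected graph. To quantify this, take $x_5=-x_6=s/2$, set the other entries to zero, and start at $\hat x$. For large $s$ we have $V(\hat x)\ge cs^6$, so Lemma 5(i) gives $T\ge cs^{10/3}$. The dependence on the initial state that they noted is thus a property of the dynamics themselves.

*Five agents and six.* A ring of five agents has diameter two. With $\alpha_1=\alpha_2=2$ and $\mu=2/3$, algorithm (5) solves every problem satisfying Assumption 1 on this ring by time $3\pi/4$. A ring of six has diameter three, and no algorithm satisfying Definition 1 has a cost-independent deadline on it.

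*The number $n+1$ is sharp.* For $n\ge2$, give $n+1$ agents the costs
$$f_i(y)=\|y\|^2+(w_i^Ty)^4,\qquad w_i=e_i\ \ (i\le n),\qquad w_{n+1}=\mathbf 1_n.$$
Here $S(f_i)$ is the line spanned by $w_i$. By Theorem 4, algorithm (12) is globally fixed-time on every connected network formed from at most $n$ of these agents. It is not fixed-time on any network formed from all of them.

## 5. CONCLUSION

For smooth strongly convex costs, a memoryless, locally bounded ZGS algorithm started at the local minimizers can meet a cost-independent deadline exactly when the diameter is at most two. For the algorithm of Wu and Li, the critical exponent at a fixed optimum is independent of the graph and is determined by at most $n+1$ agents. For polynomial costs, fixed-time convergence reduces to a rank test.

Two cases are not decided here: the borderline $\kappa=2+\mu$ in Theorem 3, and whether sign preservation can be dropped from Theorem 2(iii).
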